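# How Many Outputs Does Robust Ordinal Regression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal regression over $K$ classes is usually carried out with a single real-valued score. With clean labels this costs nothing, since a convex loss in one variable is consistent for the mean absolute error. We ask how many real outputs a consistent convex loss needs when the labels pass through a known invertible noise matrix. Under the inversely decaying noise of Garg and Manwani, the answer is exactly $K-1$, however small the noise rate. If the noise reaches the $w$ nearest ranks on each side, the answer is exactly $\min\{2w+1,K-1\}$. For every noise matrix with a staircase pattern, the positions of the zeros determine the answer to within three. Finally, under uniform inversely decaying noise, no convex loss for a threshold model improves on ignoring the noise by more than a constant factor in the worst case.

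## 1 Introduction

In ordinal regression, a learner predicts one of $K$ ordered classes and is commonly judged by the mean absolute error (MAE). The order allows a compact model: one score, cut into $K$ intervals by thresholds. Such models are trained with convex surrogates of MAE, including a hinge loss [3] and a cross entropy loss [2].

The use of one score has a theoretical justification. In [11], the least number of outputs of a consistent convex surrogate is introduced under the name *convex calibration dimension*. It equals $K-1$ for multiclass classification and $1$ for MAE. Consistent ordinal losses are studied in [10], and a differentiable one with a single output is given in [6]. Lower bounds on the dimension are obtained from feasible subspaces in [11] and from flats in [4]. A recent application of the former method is [14].

When labels are noisy and the noise matrix is known, any loss can be replaced by an unbiased estimator [8, 9]. The estimator need not be convex. It does stay convex for certain losses that estimate all the class probabilities [8, 13], but these use at least $K-1$ outputs. In [7], convex potential losses are shown to fail under noise for binary linear classifiers, when no correction is made. Garg and Manwani [5] bring unbiased estimators to threshold models. They also introduce inversely decaying noise, in which the probability of a wrong label is inversely proportional to its distance from the true one.

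Their approach raises a question that, to our knowledge, has not been asked. Can a loss for noisy ordinal labels be convex and consistent while using one score? If not, how many outputs does it need? We allow the loss to be tailored to the noise matrix, and we place no restriction on the function class.

### Contributions

1. We prove that inversely decaying noise raises the number of outputs from $1$ to exactly $K-1$, at every positive noise rate. The proof uses a lower bound based on chains of tied predictions. The flat bound of [4] gives only $1$ for this problem.
2. We construct a convex loss with $2w+1$ outputs for noise of reach $w$, with an excess risk bound. We show that $\min\{2w+1,K-1\}$ is optimal.
3. We determine the number of outputs to within three for all staircase noise matrices.
4. For uniform inversely decaying noise with parameter $\rho$, we show that the best convex loss for a threshold model has worst-case excess MAE of order $\rho K$. The uncorrected absolute loss already attains this order.

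## 2 Ordinal Regression

The classes are $[K]=\{1,\dots,K\}$ with $K\ge2$. We write $[a,b]$ for an interval of integers and $e_y$ for a standard basis vector. A *weight vector* is a nonzero $p\in\mathbb R_+^K$. After normalization, it represents the distribution of the true label at one input.

Let $M_p(a)=\sum_y p_y|a-y|$. Its set of minimizers in $[K]$ is the set of medians, $\operatorname{med}(p)$. The excess MAE of a prediction $a$ is $\operatorname{reg}_p(a)=M_p(a)-\min M_p$.

For $k\in[K-1]$, let $z_k(y)=1$ if $y>k$ and $z_k(y)=-1$ otherwise. Put
$$s_k(p)=\langle z_k,p\rangle=M_p(k)-M_p(k+1).$$
These numbers are nonincreasing in $k$.

Suppose that each $k$ casts a vote on whether the label exceeds $k$, and let $T$ be the set of yes votes. Call vote $k$ *wrong* if $k\in T$ and $s_k<0$, or if $k\notin T$ and $s_k>0$. Monotonicity gives $M_p(1+|T|)\le M_p(1)-\sum_{k\in T}s_k$ and $\min M_p=M_p(1)-\sum_k\max(s_k,0)$. Hence
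$$\operatorname{reg}_p(1+|T|)\le\sum_{k\text{ wrong}}|s_k(p)|,\tag{1}$$
with equality if $T$ is an initial segment.

### 2.1 Loss Functions for Threshold Models

A *threshold model* consists of a score $g$ and thresholds $\mathbf b$. It predicts $f(\mathbf x)=1+\#\{k:g(\mathbf x)+b_k>0\}$. We refer to two losses.

1. **Absolute loss.** This is $l_{AD}(g,y)=|g-y|$, with thresholds that round $g$ to a nearest class. It is consistent for MAE on clean labels [10, 11].
2. **Cross entropy.** This is $l_{CE}(g,\mathbf b,y)=\sum_k\big[\log(1+e^{g+b_k})-\mathbb I_{\{y>k\}}(g+b_k)\big]$, as used in [2, 5].

## 3 Label Noise Setting

Class $y$ is reported as label $j$ with probability $\mathbf N_{yj}$, whatever the input. As in [5], we assume that $\mathbf N$ is invertible. A weight vector $p$ produces the noisy weights $q=\mathbf N^Tp$.

### 3.1 Noise Models

- **Inversely decaying noise** [5]. Here $\mathbf N_{yj}=\rho_y/|y-j|$ for $j\ne y$, with every $\rho_y>0$. The diagonal completes each row to a probability vector. The noise is *uniform* if all $\rho_y$ equal one number $\rho$.
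- **Noise of reach $w$**, where $0\le w\le K-1$. Here $\mathbf N_{yj}>0$ exactly when $|y-j|\le w$. The positive entries are otherwise arbitrary.
- **Staircase noise.** Row $y$ is positive exactly on an interval $[\lambda_y,\mu_y]$ containing $y$, and both endpoints are nondecreasing in $y$. Noise of reach $w$ is a special case.

### 3.2 Properties of the Noise Matrix

- We write $S(p)$ for the support of $\mathbf N^Tp$, which is the set of labels that can be observed.
- The rows of $\mathbf N^{-1}$ sum to one. The vector $\tilde z_k=\mathbf N^{-1}z_k$ satisfies $\langle q,\tilde z_k\rangle=s_k(p)$.
- For staircase noise, let $P=[K]\setminus\{\mu_1,\dots,\mu_K\}$ be the labels at which no row ends. Let $Q=[K]\setminus\{\lambda_1,\dots,\lambda_K\}$ be those at which no row begins. Define
$$h(\mathbf N)=1+\max_{c\in[K-1]}\big(|P\cap[1,c-1]|+|Q\cap[c+2,K]|\big),$$
$$\nu(\mathbf N)=\max_{c\in[K]}\big(|P\cap[1,c]|+|Q\cap[c,K]|\big).$$
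- We have $1+\nu(\mathbf N)\le h(\mathbf N)+3$. To see this, compare the term $c$ of the second maximum with the term $\min(c,K-1)$ of the first.
- For noise of reach $w$, we have $P=[1,w]$ and $Q=[K-w+1,K]$.

## 4 Robust Convex Losses in the Presence of Label Noise

A *convex loss with $d$ outputs* consists of a convex set $C\subseteq\mathbb R^d$, convex functions $l_1,\dots,l_K:C\to\mathbb R$, and an arbitrary decoding map $\psi:C\to[K]$. The learner pays $l_j(\theta)$ when its output is $\theta$ and the observed label is $j$. Write
$$L_p(\theta)=\sum_j(\mathbf N^Tp)_j\,l_j(\theta),\qquad L_p^*=\inf_{\theta\in C}L_p(\theta).$$

**Definition.** The loss is *robust* to $\mathbf N$ if, for every weight vector $p$, the value $L_p^*$ is finite and
$$\inf\{L_p(\theta):\psi(\theta)\notin\operatorname{med}(p)\}>L_p^*.$$
We write $d(\mathbf N)$ for the least number of outputs of a robust convex loss.

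This is the calibration condition of [11], with noisy labels in the surrogate risk and clean labels in the target risk. If the inequality fails, then already at a single input the noisy risk can tend to its infimum while the excess MAE stays bounded away from zero. We do not require the loss to be unbiased or smooth, or to attain its infimum.

A standard least squares construction gives $d(\mathbf N)\le K-1$. Take $l_j(\theta)=\sum_k(\theta_k-\tilde z_k(j))^2$, and let $k$ vote yes if $\theta_k>0$. For a probability vector $p$, we have $L_p(\theta)-L_p^*=\sum_k(\theta_k-s_k(p))^2$. Robustness follows from (1).

Without convexity, one output always suffices, because the unbiased estimator of $l_{AD}$ has the same risk as $l_{AD}$ has on clean labels.

### 4.1 Number of Outputs under Inversely Decaying Noise

At $p=e_1+e_K$, all $K$ predictions tie. With clean labels, the risk of $l_{AD}$ is flat between $1$ and $K$. The losses of the middle labels bend there, but those labels are never observed. With inversely decaying noise, every label is observed, and a positive sum of convex functions is flat only where each summand is affine. The next theorem turns this obstruction into a count.

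A *chain* is a sequence of weight vectors $r_0,\dots,r_m$ with
$$\operatorname{med}(r_0)\supsetneq\operatorname{med}(r_1)\supsetneq\dots\supsetneq\operatorname{med}(r_m).$$
Step $t\ge1$ is *covered* if $S(r_t)\subseteq S(r_0)\cup\dots\cup S(r_{t-1})$. Thus a covered step breaks a tie without making a new label observable.

**Theorem 1.** *For every noise matrix and every chain, $d(\mathbf N)$ is at least the number of covered steps.*

The proof is in Appendix A. It answers our question for the noise model of [5].

**Theorem 2.** *If $\mathbf N_{1j}+\mathbf N_{Kj}>0$ for every $j$, then $d(\mathbf N)=K-1$. In particular, this holds for inversely decaying noise, uniform or not.*

Indeed, take $r_t=e_{t+1}+e_K$ for $0\le t\le K-1$. Then $\operatorname{med}(r_t)=[t+1,K]$. All $K-1$ steps are covered, since $S(r_0)=[K]$.

Earlier lower bounds do not give this result. The condition of [4] asks for sets, cut out by $d$ linear equations, on which one prediction is optimal. It is unchanged by the invertible map $p\mapsto\mathbf N^Tp$, so it cannot distinguish noisy labels from clean ones. The bound of [11] can be applied to the corrected MAE matrix. However, it then concerns losses calibrated at *all* distributions of the observed label, including those that the noise cannot produce.

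### 4.2 A Robust Loss with Few Outputs

We now assume staircase noise. Our loss is $l_{AD}$ with a small learned offset on each of its two branches. The offsets lie in the following subspace.

**Lemma 1.** *There is a subspace $V\subseteq\mathbb R^K\times\mathbb R^K$ of dimension at most $\nu(\mathbf N)$ with the following property. For every $k\in[K-1]$ and $c\in[\lambda_{k+1},\mu_k]$, it contains a vector $\zeta_{k,c}=(\zeta^+,\zeta^-)$ with*
$$\zeta^+_j=\tilde z_k(j)+1\quad(j\le c),\qquad\zeta^-_j=\tilde z_k(j)-1\quad(j\ge c).\tag{2}$$

For noise of reach $w$, one can take $V=V^+\times V^-$. Here $V^+$ is spanned by the last $w$ columns of $\mathbf N^{-1}$, and $V^-$ by the first $w$. The underlying structure of inverses of band matrices goes back to Asplund [1].

The outputs are a score $g\in\mathbb R$ and a vector $v=(v^+,v^-)\in V$. With the Euclidean norm, the loss is
$$l_j(g,v)=\max\{\,g-j-v_j^+,\ \ j-g-v_j^-\,\}+4\|v\|^2.\tag{3}$$
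It is convex and bounded below.

To decode, let $c\in[K]$ be a label nearest to $g$. Each $k$ votes as follows.

- If $c>\mu_k$, it votes yes.
- If $c<\lambda_{k+1}$, it votes no.
- Otherwise, it votes yes exactly when $\langle v,\zeta_{k,c}\rangle>0$.

The prediction $\psi(g,v)$ is one plus the number of yes votes. Let $B$ be the maximum of $1$ and all the norms $\|\zeta_{k,c}\|$.

**Theorem 3.** *For every probability vector $p$ and every output $(g,v)$,*
$$\operatorname{reg}_p(\psi(g,v))\le4B(K-1)\sqrt{L_p(g,v)-L_p^*}.$$
*In particular, the loss (3) is robust and $d(\mathbf N)\le1+\nu(\mathbf N)$.*

Lemma 1 and Theorem 3 are proved in Appendix B. By Jensen's inequality, the same bound relates the excess clean MAE to the excess noisy risk under any input distribution.

### 4.3 Number of Outputs under Staircase Noise

**Theorem 4.** *For staircase noise, $h(\mathbf N)\le d(\mathbf N)\le h(\mathbf N)+3$. For noise of reach $w$,*
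$$d(\mathbf N)=\min\{2w+1,\ K-1\}.$$

The proof is in Appendix C. Neither statement depends on the sizes of the positive entries.

**Example 1.** For $K=100$, Theorems 2–4 give the following values.

| Noise | Outputs needed |
|---|---|
| None | 1 |
| Reach 1 | 3 |
| Reach 5 | 11 |
| Flips in both directions within $\{1,2\},\{3,4\},\dots$ | 51 or 52 |
| Inversely decaying | 99 |

In the fourth row, $P$ is the set of odd labels and $Q$ the set of even labels, so $h=\nu=51$. This noise allows fewer kinds of mistakes than noise of reach 1, yet it needs far more outputs.

### 4.4 Error of Threshold Models

We finally measure what is lost by keeping a single score.

**Theorem 5.** *Let $K\ge3$, and let the noise be uniform inversely decaying with parameter $\rho$.*

*(a) There is one distribution, on four inputs, with the following property. Take any loss $l(g,\mathbf b,j)$ that is convex in $g$, and any threshold model $(g,\mathbf b)$. Then some model $(g',\mathbf b)$ has no larger noisy risk and has excess MAE at least $\rho\lfloor K/3\rfloor/18$.*

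*(b) Under every distribution, each score that minimizes the noisy risk of the uncorrected $l_{AD}$ has excess MAE at most $2\rho(K-1)$.*

The proof is in Appendix D. By (a), the infimum of the noisy risk is always approached by models with excess MAE at least $\rho\lfloor K/3\rfloor/18$. If the minimizer is unique, it is such a model. The bounds in (a) and (b) differ by a factor of at most $144$.

Part (a) includes the corrected cross entropy of [5]. Although described there as nonconvex, that loss is convex. The rows of $\mathbf N^{-1}$ sum to one, so the correction changes only the linear term of $l_{CE}$, as in the binary case [8].

## 5 Conclusions and Future Work

Under inversely decaying noise, consistent convex ordinal regression needs as many outputs as multiclass classification. Under staircase noise, the number of outputs is determined to within three by which mistakes are possible, regardless of how often they occur.

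Three questions remain open.

- The constant $B$ comes from a recursion that repeatedly divides by entries of $\mathbf N$, and we give no bound on it that is polynomial in $K$. A well-conditioned loss with $O(w)$ outputs would be useful.
- Theorem 2 concerns exact consistency. We have quantified the resulting error only for threshold models.
- Our lower bounds use distributions with two modes. We have not determined the answer for unimodal distributions.

## Appendix A: Proof of Theorem 1

Fix a robust convex loss with $d$ outputs. Passing to the affine hull of $C$ cannot increase $d$, so we assume that $C$ has nonempty interior. Convex functions are continuous on the interior. Hence all $l_j$ are bounded on some closed ball $C_0\subseteq C$ of positive radius.

### A.1 Certificates

Let $p$ be a weight vector and $q=\mathbf N^Tp$. A *certificate* $A$ for $p$ consists of affine functions $A_0$ and $A_j$, for $j\in S(p)$, such that
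$$A_0\le0\text{ on }C,\qquad A_j\le l_j\text{ on }C,\qquad A_0+\sum_{j\in S(p)}q_jA_j\equiv L_p^*.$$
It defines a linear map $X_A:\mathbb R^K\to\mathbb R^d$ by
$$X_A(r)=\sum_{j\in S(p)}(\mathbf N^Tr)_j\,\nabla A_j.$$
Certificates play the role of the subgradient matrices in [4, 11].

To show that they exist, we use [12, Theorem 16.4]. It states that if the domains of finitely many proper convex functions $f_j$ have a common relative interior point, then their convex conjugates satisfy
$$\Big(\sum_jf_j\Big)^*(0)=\min\Big\{\sum_jf_j^*(x_j):\sum_jx_j=0\Big\},$$
and the minimum is attained. Apply this to $f_j=q_jl_j$ for $j\in S(p)$, extended by $+\infty$ outside $C$. The left side is the finite number $-L_p^*$. Then $A_0=0$ and $q_jA_j(\theta)=\langle x_j,\theta\rangle-f_j^*(x_j)$ define a certificate.

**Lemma 2.** *Let $p,r$ be weight vectors, let $\epsilon_n\downarrow0$, and let $A^n$ be a certificate for $p+\epsilon_nr$. Then there is a certificate $A$ for $p$ such that, along a subsequence, $A_j^n\to A_j$ for every $j\in S(p)$.*

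*Proof.* Put $q^n=\mathbf N^T(p+\epsilon_nr)$. The functions $A_0^n$ and $q_j^nA_j^n$ are bounded above on $C_0$, uniformly in $n$. Their sum is the constant
$$L^*_{p+\epsilon_nr}\ge L_p^*+\epsilon_nL_r^*.$$
So each is also uniformly bounded below on $C_0$, and their coefficients are bounded. Pass to a subsequence along which $A_0^n\to G_0$ and $q_j^nA_j^n\to G_j$.

On $C$ we have $G_0\le0$ and $G_j\le q_jl_j$. In particular, $G_j\le0$ when $j\notin S(p)$. Set $A_j=G_j/q_j$ for $j\in S(p)$, and let $A_0$ be the sum of $G_0$ and the remaining $G_j$. Then $A_0+\sum_{j\in S(p)}q_jA_j$ is a constant that is at least $L_p^*$. It is at most $L_p$ on $C$, so it equals $L_p^*$. ∎

The next lemma adapts an argument of [6], given there for differentiable, strongly convex losses.

**Lemma 3.** *Let $A$ be a certificate for $p$. If a weight vector $p'$ satisfies $S(p')\subseteq S(p)$ and $X_A(p')=X_A(p)$, then $\operatorname{med}(p)\subseteq\operatorname{med}(p')$.*

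*Proof.* Put $q'=\mathbf N^Tp'$. All sums below run over $S(p)$. The function $A_0+\sum q'_jA_j$ has zero gradient, so it equals a constant $\kappa$. On $C$,
$$L_p-L_p^*=-A_0+\sum q_j(l_j-A_j),\qquad L_{p'}-\kappa=-A_0+\sum q'_j(l_j-A_j).$$
Every term on the right is nonnegative, and every $q_j$ is positive. Hence
$$0\le L_{p'}-\kappa\le\gamma\,(L_p-L_p^*)$$
for some finite $\gamma$. So each minimizing sequence of $L_p$ also minimizes $L_{p'}$.

Let $a\in\operatorname{med}(p)$. The only median of $p+e_a/n$ is $a$. By robustness, there is $\theta_n$ with $\psi(\theta_n)=a$ that minimizes $L_{p+e_a/n}$ to within $1/n$. For each fixed $\theta\in C$,
$$L_p(\theta_n)+\frac{L^*_{e_a}}n\le L_{p+e_a/n}(\theta_n)\le L_p(\theta)+\frac{L_{e_a}(\theta)+1}n.$$
Thus $(\theta_n)$ is a minimizing sequence of $L_p$, and therefore of $L_{p'}$. Robustness at $p'$ gives $a\in\operatorname{med}(p')$. ∎

### A.2 Induction along the Chain

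The median sets of a chain are nested. Therefore any combination of $r_0,\dots,r_t$ with strictly positive coefficients has median set $\operatorname{med}(r_t)$. We prove the following by induction on $t$.

*Claim.* There is a strictly positive combination $p_t$ of $r_0,\dots,r_t$ such that, for **every** certificate $A$ for $p_t$, the vectors $X_A(r_i)$ indexed by the covered steps $i\le t$ are linearly independent.

For $t=0$, take $p_0=r_0$. Now suppose that the claim holds for some $t<m$.

**Step 1.** We show that, for every certificate $A$ for $p_t$, independence holds over all covered $i\le t+1$.

If step $t+1$ is not covered, this is the induction hypothesis. If it is covered and independence fails, then $X_A(r_{t+1})=\sum_{i\le t}\beta_iX_A(r_i)$ for some real numbers $\beta_i$. For small $\epsilon>0$, the vector
$$p'=p_t+\epsilon\Big(r_{t+1}-\sum_{i\le t}\beta_ir_i\Big)$$
is a strictly positive combination of $r_0,\dots,r_{t+1}$. It satisfies $X_A(p')=X_A(p_t)$. Since the step is covered, $S(p')=S(p_t)$. Lemma 3 now gives $\operatorname{med}(r_t)\subseteq\operatorname{med}(r_{t+1})$, a contradiction.

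**Step 2.** We show that $p_{t+1}=p_t+\epsilon r_{t+1}$ satisfies the claim for all small $\epsilon>0$.

Otherwise there are $\epsilon_n\downarrow0$ and certificates $A^n$ for $p_t+\epsilon_nr_{t+1}$ whose vectors $X_{A^n}(r_i)$, over covered $i\le t+1$, are dependent. Let $A$ be the certificate for $p_t$ given by Lemma 2. Each of these $r_i$ has $S(r_i)\subseteq S(p_t)$, so $X_{A^n}(r_i)\to X_A(r_i)$ along the subsequence. A limit of linearly dependent families is linearly dependent. This contradicts Step 1.

The claim follows. At $t=m$, any certificate gives one independent vector in $\mathbb R^d$ for each covered step. ∎

## Appendix B: Proof of Lemma 1 and Theorem 3

### B.1 The Subspace of Offsets

Put $\mu_0=0$ and $\lambda_{K+1}=K+1$. Define
$$V^+=\{x\in\mathbb R^K:(\mathbf Nx)_y=0\text{ whenever }\mu_y>\mu_{y-1}\},$$
$$V^-=\{x\in\mathbb R^K:(\mathbf Nx)_y=0\text{ whenever }\lambda_y<\lambda_{y+1}\}.$$

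The space $V^+$ has one equation for each label $j\notin P$. It comes from the first row that ends at $j$, and it expresses $x_j$ in terms of $x_1,\dots,x_{j-1}$. So the entries of $x\in V^+$ on $[1,c]$ are determined by those on $P\cap[1,c]$. Symmetrically, the entries of $x\in V^-$ on $[c,K]$ are determined by those on $Q\cap[c,K]$. Hence the restriction map
$$\Pi_c(x^+,x^-)=\big(x^+|_{[1,c]},\ x^-|_{[c,K]}\big)$$
has rank at most $\nu=\nu(\mathbf N)$ on $V^+\times V^-$.

Fix $k$. The vector $\mathbf N(\tilde z_k+\mathbf 1)=z_k+\mathbf 1$ vanishes at all $y\le k$. The equations of $V^+$ for labels $j\le\mu_k$ come from rows $y\le k$, so $\tilde z_k+\mathbf 1$ satisfies them. Keep its entries on $[1,\mu_k]$. Fill in the later entries in increasing order, using the equation for $j$ if $j\notin P$ and the value zero otherwise.

This gives $x_k^+\in V^+$ that agrees with $\tilde z_k+\mathbf 1$ on $[1,\mu_k]$. Symmetrically, some $x_k^-\in V^-$ agrees with $\tilde z_k-\mathbf 1$ on $[\lambda_{k+1},K]$. The pair $(x_k^+,x_k^-)$ satisfies (2) for every $c\in[\lambda_{k+1},\mu_k]$.

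Now choose $\nu$ vectors in $V^+\times V^-$ whose images span the range of $\Pi_c$ for every $c$. This is possible because, for each of the finitely many $c$, the unsuitable choices lie in a proper algebraic subset. Let $V$ be their span. Take $\zeta_{k,c}\in V$ with $\Pi_c\zeta_{k,c}=\Pi_c(x_k^+,x_k^-)$. This proves Lemma 1.

For noise of reach $w$, the equations of $V^+$ come from the rows $y\le K-w$, and those of $V^-$ from the rows $y\ge w+1$. This gives the description by columns of $\mathbf N^{-1}$. The whole space $V^+\times V^-$ has dimension $2w$ and contains the required vectors, so it can be used in (3) directly. ∎

### B.2 The Excess Risk Bound

Write $\Delta=L_p(g,v)-L_p^*$. By (1), it suffices to show that each wrong vote satisfies
$$|s_k(p)|\le4B\sqrt\Delta.\tag{4}$$
Since $|s_k|\le1$, we may assume $\Delta\le1/16$.

From (3), we have $L_p(g,v)\ge L_p(g,0)-\|v\|+4\|v\|^2$. Hence $4\|v\|^2-\|v\|\le1/16$. This forces $\|v\|<1/3$, and so $|v_j^+-v_j^-|\le\sqrt2\,\|v\|<1/2$.

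The first branch of $l_j$ exceeds the second by
$$D_j=2(g-j)-v_j^++v_j^-.$$
Since $c$ is a label nearest to $g$,
$$D_j\ge\tfrac12\quad(j<c),\qquad D_j\le-\tfrac12\quad(j>c).\tag{5}$$

**Case $c>\mu_k$.** A wrong vote means $s_k<0$. The classes $y\le k$ produce only labels below $c$, so
$$\sum_{j<c}q_j\ge\sum_{y\le k}p_y=\frac{1+|s_k|}2.$$
Replace $g$ by $g-1/4$. By (5), this lowers $l_j$ by $1/4$ for each $j<c$. It raises every other $l_j$ by at most $1/4$. Thus $L_p$ falls by at least $|s_k|/4$, which gives $|s_k|\le4\Delta$ and hence (4).

**Case $c<\lambda_{k+1}$.** The symmetric argument applies, with $g+1/4$.

**Case $\lambda_{k+1}\le c\le\mu_k$.** Put $\zeta=\zeta_{k,c}$ and move to $(g+t,v+t\zeta)$.

By (2), we have $\zeta_c^+-\zeta_c^-=2$, so $\|\zeta\|\ge\sqrt2$. Each $D_j$ therefore changes by at most
$$|t|\,(2+\sqrt2\,\|\zeta\|)\le2\sqrt2\,|t|\,\|\zeta\|.$$
For $|t|\le1/(8\|\zeta\|)$, this is less than $1/2$. By (5), labels below $c$ stay on the first branch and labels above $c$ stay on the second.

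By (2), the first branch has slope $-\tilde z_k(j)$ in $t$ for $j\le c$. The second branch has the same slope for $j\ge c$. In particular, the two branches have equal slopes at $j=c$. So the maximum in (3) changes by exactly $-t\tilde z_k(j)$ for every $j$. Averaging with the weights $q$ gives
$$-\Delta\le L_p(g+t,v+t\zeta)-L_p(g,v)=t\big(8\langle v,\zeta\rangle-s_k\big)+4t^2\|\zeta\|^2.$$

Take $t=\pm\sqrt\Delta/(2\|\zeta\|)$, which lies in the permitted range. If $\Delta=0$, let $t\to0$ from both sides instead. We obtain
$$|8\langle v,\zeta\rangle-s_k|\le4\|\zeta\|\sqrt\Delta.$$
If vote $k$ is wrong, the left side is at least $|s_k|$. This proves (4). ∎

## Appendix C: Proof of Theorem 4

Fix $c\in[K-1]$. Let $a$ be the least class with $\mu_a\ge c$, and let $b$ be the greatest class with $\lambda_b\le c+1$. Then $a\le c<b$.

For $i\le j$, we have $\operatorname{med}(e_i+e_j)=[i,j]$. Start at $(i,j)=(1,K)$ and change one index by one at each step, in three phases. This gives a chain with $K-1$ steps.

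1. **Raise $i$ to $a$.** The step from $i$ to $i+1$ is covered if $\mu_{i+1}=\mu_i$, because row $i+1$ is then supported inside the support of row $i$. The other steps have distinct values $\mu_i\le c-1$. So at most $(c-1)-|P\cap[1,c-1]|$ steps are not covered.
2. **Lower $j$ to $b$.** Symmetrically, at most $(K-c-1)-|Q\cap[c+2,K]|$ steps are not covered.
3. **Raise $i$ from $a$ to $b$.** Since $\lambda_b\le\mu_a+1$, we have $S(e_a+e_b)=[\lambda_a,\mu_b]$. This contains the support of every row between $a$ and $b$, so all these steps are covered.

At least $1+|P\cap[1,c-1]|+|Q\cap[c+2,K]|$ steps are therefore covered. Theorems 1 and 3 give
$$h(\mathbf N)\le d(\mathbf N)\le1+\nu(\mathbf N)\le h(\mathbf N)+3.$$

For noise of reach $w$, we have $\nu\le|P|+|Q|=2w$. Together with the least squares loss, this gives $d(\mathbf N)\le\min\{2w+1,K-1\}$.

If $w\le K-2$, the choice $c=w+1$ gives
$$h(\mathbf N)\ge1+w+\min\{w,K-w-2\}=\min\{2w+1,K-1\}.$$
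If $w=K-1$, Theorem 2 applies. ∎

## Appendix D: Proof of Theorem 5

### D.1 Lower Bound

Let $u$ be the uniform distribution on $[K]$. Put $m=(e_1+e_K)/2$ and $\tau=\rho/4$. Take four equally likely inputs $\mathbf x_1,\dots,\mathbf x_4$, with true label distributions proportional to
$$r_1=m+\tau e_1,\qquad r_2=\tau(5u+e_1),\qquad r_3=\tau(5u+e_K),\qquad r_4=m+\tau e_K.$$
Then $r_1-r_2=r_4-r_3=\pi$, where $\pi=m-5\tau u$.

**The vector $\mathbf N^T\pi$ is nonnegative.** Let $H=\sum_{i=1}^{K-2}1/i\ge1$. Since $\mathbf N_{22}\ge0$, we have $\rho(1+H)\le1$. In particular, $\rho\le1/2$.

For $j\in\{1,K\}$, we have $(\mathbf N^Tm)_j=(1-\rho H)/2\ge\rho/2$. For the other labels,
$$(\mathbf N^Tm)_j=\frac\rho2\Big(\frac1{j-1}+\frac1{K-j}\Big)\ge\frac{2\rho}{K-1}.$$
Both bounds exceed $5\tau/K$. Since $\mathbf N$ is symmetric, $\mathbf N^Tu=u$. Hence $\mathbf N^T\pi\ge0$.

**Misordered scores have large error.** Write $g_i=g(\mathbf x_i)$. Call the score *misordered* if $g_1\ge\min(g_2,g_3)$ or $g_4\le\max(g_2,g_3)$.

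In the first case, $f(\mathbf x_1)\ge f(\mathbf x_i)$ for some $i\in\{2,3\}$, because the prediction is nondecreasing in the score. Let $1\le k\le K/3$. For the normalized distributions,
$$s_k(\mathbf x_1)=-\frac\rho{4+\rho}\le-\frac{2\rho}9,\qquad s_k(\mathbf x_i)\ge\frac23-\frac{5k}{3K}\ge\frac19\ge\frac{2\rho}9.$$
Either $f(\mathbf x_1)>k$ or $f(\mathbf x_i)\le k$. By the equality case of (1), each such $k$ contributes at least $\frac14\cdot\frac{2\rho}9$ to the excess MAE. The total is at least $\rho\lfloor K/3\rfloor/18$. The second case follows by reversing the order of the classes.

**Any score can be made misordered without increasing the risk.** Fix $\mathbf b$ and define $L_r$ using the losses $l(\cdot,\mathbf b,j)$. The noisy risk is a positive combination of the four numbers $L_{r_i}(g_i)$. The function
$$\Phi=L_{r_1}-L_{r_2}=L_{r_4}-L_{r_3}=\sum_j(\mathbf N^T\pi)_j\,l(\cdot,\mathbf b,j)$$
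is convex, since $\mathbf N^T\pi\ge0$.

If $g$ is already misordered, take $g'=g$. Otherwise $g_2$ and $g_3$ lie strictly between $g_1$ and $g_4$. Suppose that $\Phi(g_1)\ge\Phi(g_4)$. Convexity gives $\Phi(g_2)\le\Phi(g_1)$, that is,
$$\big[L_{r_1}(g_2)-L_{r_1}(g_1)\big]+\big[L_{r_2}(g_1)-L_{r_2}(g_2)\big]\le0.$$
One of the brackets is nonpositive. So we can replace $g_1$ by $g_2$, or $g_2$ by $g_1$, without increasing the risk. The resulting score is misordered. If $\Phi(g_1)<\Phi(g_4)$, apply the same argument to $g_4$ and $g_3$. ∎

### D.2 Upper Bound

For every class $y$, we have $\sum_j\mathbf N_{yj}|j-y|=\rho(K-1)$. The triangle inequality then gives $|M_q(a)-M_p(a)|\le\rho(K-1)$ for every probability vector $p$ and every $a\in[K]$.

The minimizers of $\sum_jq_j|g-j|$ form an interval with integer endpoints. Rounding a minimizer therefore gives some $c\in\operatorname{med}(q)$. For $a\in\operatorname{med}(p)$,
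$$M_p(c)\le M_q(c)+\rho(K-1)\le M_q(a)+\rho(K-1)\le M_p(a)+2\rho(K-1).$$
Averaging over the inputs proves (b). ∎
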